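\documentclass[11pt]{article}

\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ed}{\overset{d}{=}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rk}{rk}

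\begin{document}

\title{On recovering the discount factor from a return distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The return distributions of a policy in a finite Markov decision process form the unique solution of a distributional Bellman equation. We ask, conversely, what a single return distribution reveals about the discount factor when the states, transition probabilities and rewards are all unknown. For finitely supported rewards we determine, for every return distribution, all discount factors that can produce it. Unless its distribution function is piecewise polynomial, the discount factor is unique up to rational powers. A piecewise polynomial law with infinite support occurs exactly when the reciprocal of the discount factor is a weak Perron number.

The first result extends to unbounded discrete rewards that are bounded from below, with fractional splines as the only exceptions. Rewards with regularly varying tails show that these further exceptions occur and that the lower bound cannot be dropped. The method also gives a theorem of Cobham type for vector refinement equations with arbitrary real dilations and translations.
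\end{abstract}

\noindent\textbf{Keywords:} distributional reinforcement learning; distributional Bellman equation; identifiability; self-similar measure; refinement equation; Cobham's theorem; Perron number\\
\textbf{AMS subject classifications:} Primary: 60E05, 60H25, Secondary: 11R06, 28A80, 41A15, 90C40

\section{Introduction}\label{sec:introduction}

In distributional reinforcement learning (RL) a policy is evaluated through the whole law of its discounted return, see \cite{bdm,bdr}. This law is produced jointly by the environment, the policy and the discount factor. We study whether the third ingredient can be separated from the other two.

We write $\sP(\bR)$ for the set of probability distributions on $\bR$ and $\cL(X)$ for the law of a random variable $X$. We put $x_+=\max\{x,0\}$ and abbreviate cumulative distribution function by cdf. Consider a Markov decision process (MDP) with finitely many states and actions, run under a stationary policy. Let $S^{(t)}$ be the state and $R^{(t)}$ the reward at time $t$. For a discount factor $\gamma\in(0,1)$ the \emph{return distribution} at state $s$ is
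\[
\eta_s=\cL\Big(\sum\nolimits_{t=0}^{\infty}\gamma^tR^{(t)}~\Big|~S^{(0)}=s\Big).
\]
Gerstenberg, Neininger and Spiegel \cite{gns} found the exact condition under which these laws exist. They also showed that, with no restriction on moments, the distributional Bellman equation has no other solution. So the equation determines the laws. We ask a question in the opposite direction:
\begin{center}
\emph{Given one return distribution and nothing else, which discount factors can have produced it?}
\end{center}
Some restriction on the rewards is needed, since any law is the return distribution of an MDP that pays a single reward with that law and then stops. We begin with finitely supported rewards, the usual setting of distributional dynamic programming. For $\mu\in\sP(\bR)$ let $\sD(\mu)$ be the set of all $\gamma\in(0,1)$ for which $\mu$ is a return distribution with discount factor $\gamma$, for some finite MDP with finitely supported rewards, some stationary policy and some initial state.

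Two ambiguities are easy to see. First, a change of the unit of time replaces $\gamma$ by a rational power of $\gamma$. Second, expansion in base $b$ shows that the uniform distribution on $[0,1]$ is a return distribution for $\gamma=1/b$, for every integer $b\geq2$. Our main result says that all ambiguities are of these two kinds, and it finds the exact extent of the second.

Call $\mu$ a \emph{spline distribution} if its cdf is piecewise polynomial with finitely many pieces. Such a law consists of finitely many atoms and a compactly supported piecewise polynomial density. A \emph{weak Perron number} is a real algebraic integer $\beta>1$ all of whose algebraic conjugates have modulus at most $\beta$.

\begin{theorem}\label{thm:main}
Let $\mu$ be a return distribution of a finite MDP with finitely supported rewards and discount factor $\gamma$.
\begin{itemize}
\item[(i)] If $\mu$ has finite support, then $\sD(\mu)=(0,1)$.
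\item[(ii)] If $\mu$ is a spline distribution with infinite support, then $\sD(\mu)=\{1/\beta~|~\beta\text{ is a weak Perron number}\}$.
\item[(iii)] In all other cases $\sD(\mu)=\{\gamma^q~|~q\in\bQ,\ q>0\}$.
\end{itemize}
Every spline distribution occurs in (i) or (ii).
\end{theorem}

For instance, a law that is a return distribution both for $\gamma=0.9$ and for $\gamma=0.99$ has finite support. Indeed, $10/9$ is not an algebraic integer and $0.99$ is not a rational power of $0.9$. The theorem makes no assumption on the transition structure, the rewards are arbitrary real numbers, and different reward sequences may lead to the same return.

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:rigidity} and~\ref{thm:perron} in Section~\ref{sec:results}. The first of these also covers unbounded and heavy-tailed rewards, under no moment assumption other than the one that \cite{gns} shows to be necessary. Theorem~\ref{thm:heavy} shows that heavy tails change the answer. Earlier work is discussed in Remarks~\ref{rem:earlier-rigidity} and~\ref{rem:earlier-splines}, and the relation to refinement equations and Cobham's theorem in Section~\ref{sec:refinement}. The proofs are in Section~\ref{sec:proofs}.

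\subsection{The ordinary Bellman equations}

Expected returns carry no information on the discount factor. The vector $v$ of state values solves $v=r+\gamma Pv$, where $P$ is the transition matrix and $r$ the vector of expected rewards. The same $v$ is obtained for any other discount factor $\gamma'$ from the rewards $r'=v-\gamma'Pv$. (For the different problem of recovering the transitions from value functions see \cite{letcher}.)

Finitely many higher moments do not help. By Gaussian quadrature they are shared by a finitely supported law, to which Theorem~\ref{thm:main}(i) applies. Thus Theorem~\ref{thm:main} is a statement about the exact law, and it makes no claim about estimation from samples.

\subsection{Simplified notations}\label{sec:notations}

We use the notation of \cite{gns}. A \emph{system} with $d$ states consists of a number $\gamma\in(0,1)$ and random pairs $(R_i,J_i)$, $i\in[d]=\{1,\dots,d\}$, with values in $\bR\times[d]$. They represent the reward and the successor state in state $i$. The distributional Bellman equations for $\eta_i=\cL(G_i)$ are
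\begin{equation}\label{eq:bellman}
G_i\ed R_i+\gamma G_{J_i},\qquad i\in[d],
\end{equation}
with $(R_i,J_i)$ independent of $(G_1,\dots,G_d)$. Every finite MDP with a stationary policy gives a system, and every system comes from an MDP with a single action.

By \cite[Theorem~2]{gns}, the equations \eqref{eq:bellman} have a solution in $\sP(\bR)^d$ if and only if $\bE[\log^+|R_i|]<\infty$ for each recurrent state $i$ of the underlying Markov chain. In that case the solution is unique, and $\eta_i$ is the law of the almost surely convergent return from state $i$. We say that the system \emph{generates} each of the laws $\eta_i$.

A set $A\subset\bR$ is \emph{left-finite} if $A\cap(-\infty,x]$ is finite for every $x\in\bR$. A system has \emph{left-finite rewards} if all $R_i$ take their values in a left-finite set. This includes finitely supported rewards and all $\bN_0$-valued rewards. For such a system put $\rho_{ij}(r)=\bP[R_i=r,J_i=j]$. In terms of the cdfs $F_i$ of the $G_i$, the equations \eqref{eq:bellman} read
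\begin{equation}\label{eq:cdf}
F_i(x)=\sum_{j=1}^d\sum_r\rho_{ij}(r)F_j\Big(\frac{x-r}{\gamma}\Big),\qquad i\in[d].
\end{equation}
Let $\sD_d^+(\mu)$ be the set of discount factors of the systems that generate $\mu$, have left-finite rewards and have at most $d$ states. Then $\sD(\mu)\subseteq\bigcup_d\sD_d^+(\mu)$.

\section{Results}\label{sec:results}

Let $\cH$ be the space of right-continuous functions $h:\bR\to\bC$ that vanish on $(-\infty,0)$ and that are, on $(0,\infty)$, finite linear combinations of functions $x^{\alpha}(\log x)^k$ with $\alpha\in\bC$ and $k\in\bN_0$. Extending the terminology of \cite{unserblu}, we call $F$ a \emph{fractional spline} if
\begin{equation}\label{eq:fractional}
F(x)=\sum_{\xi\in A}h_\xi(x-\xi),\qquad x\in\bR,
\end{equation}
with $A$ left-finite and $h_\xi\in\cH$. Such a function is real analytic outside $A$.

\begin{theorem}\label{thm:rigidity}
Let $\mu\in\sP(\bR)$ have cdf $F$.
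\begin{itemize}
\item[(i)] If $F$ is not a fractional spline, then for every $d\in\bN$ there is $\gamma_d\in(0,1)$ with
\[
\sD_d^+(\mu)\subseteq\{\gamma_d,\gamma_d^2,\gamma_d^3,\dots\}.
\]
\item[(ii)] If $F$ is a fractional spline and $\mu$ has bounded support, then $\mu$ is a spline distribution.
\end{itemize}
\end{theorem}

Part (i) applies, for example, whenever $\mu$ has a singular continuous component. It says more than uniqueness up to rational powers: once the number of states is bounded, only finitely many discount factors $\gamma\geq1/2$ remain possible.

\begin{remark}\label{rem:earlier-rigidity}
The closest earlier results known to us concern a single equation with finitely many terms, that is $d=1$ with finitely supported rewards. Sun and Zhang \cite{sunzhang} characterized the common compactly supported solutions of two such equations for certain pairs of integer values of $1/\gamma$ and integer translations. Malone \cite{malone} studied the pair $2,3$ by looking at the left end of the support, an idea that we also use. Recently Zhang \cite{zhang} obtained a logarithmic commensurability statement for homogeneous self-similar measures from the complex zeros of their Fourier transforms.

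For $d=1$ the Fourier transform is an infinite product of scalar factors, whose zeros determine its own. For $d\geq2$ the factors are non-commuting matrices and this is no longer so. Moreover, the law may then be polynomial near both ends of its support and singular in between. Our proof works instead at the first point where $F$ ceases to be a fractional spline.
\end{remark}

The next result describes the exceptional case for finitely supported rewards.

\begin{theorem}\label{thm:perron}
For $\gamma\in(0,1)$ the following are equivalent:
\begin{itemize}
\item[(i)] $\gamma\in\sD(\mu)$ for some spline distribution $\mu$ with infinite support,
\item[(ii)] $\gamma\in\sD(\mu)$ for every spline distribution $\mu$,
\item[(iii)] $1/\gamma$ is a weak Perron number.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:earlier-splines}
For a single equation with integer translations, Dai, Feng and Wang \cite{dfw} proved that a spline solution forces a power of $1/\gamma$ to be an integer. Dubickas and Xu \cite{dubickasxu} proved the same for box splines with real translations. With several states many more discount factors become possible.

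Weak Perron numbers are known from Lind's work \cite{lind} and from self-similar tilings of the line. The implication (iii)$\Rightarrow$(ii) rests on Lind's theorem, and our proof of (i)$\Rightarrow$(iii) ends with the growth argument familiar from tilings. The difficulty in (i)$\Rightarrow$(iii) is that no tiling is given. The terms in \eqref{eq:cdf} may overlap, and the other components of the solution need not be splines. Proposition~\ref{prop:relations} deals with this.
\end{remark}

\begin{example}[Bernoulli convolutions]
Let $d=1$ and let $R_1$ be uniform on $\{0,1\}$. Then $F(\gamma x)=F(x)/2>0$ for small $x>0$. So $F$ can be piecewise polynomial only if $\gamma^k=1/2$ for some $k\in\bN$, and in that case $\mu$ is a convolution of $k$ uniform distributions. Every other $\gamma$ falls under Theorem~\ref{thm:main}(iii), whether or not $\mu$ has a density.
\end{example}

\begin{example}[The golden ratio]
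Let $\gamma=(\sqrt5-1)/2$ and $d=2$. Let $(R_1,J_1)$ equal $(0,1)$ with probability $\gamma$ and $(\gamma,2)$ with probability $\gamma^2$, and let $(R_2,J_2)=(0,1)$. Then $\eta_1$ is uniform on $[0,1]$ and $\eta_2$ is uniform on $[0,\gamma]$. In contrast, no system with finitely supported rewards and a rational discount factor in $(1/2,1)$ generates a uniform distribution.
\end{example}

It remains to see whether fractional splines are needed in Theorem~\ref{thm:rigidity}, and whether the rewards have to be bounded on one side. Both questions are settled by the rewards called \emph{Pareto-like} in \cite{gns}. These are the $R$ for which $x^{\tau}\bP[R>x]$ and $x^{\tau}\bP[R<-x]$ have finite limits as $x\to\infty$, not both zero, for some index $\tau>0$.

\begin{theorem}\label{thm:heavy}
Consider systems with $d=1$.
\begin{itemize}
\item[(i)] For every sufficiently large $N\in\bN$ there is a law, with cdf $cx^{N+3/2}$ on $[0,1]$ for some $c>0$, that is generated both with $\gamma=1/2$ and with $\gamma=1/6$. In both systems the reward takes values in $\gamma\bN_0$ and is Pareto-like with index $1/2$.
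\item[(ii)] For every integer $k\geq2$ the law with characteristic function $(1-|t|)_+^k$ is generated with every discount factor $\gamma\in\big[\frac15,\frac{k-1}{k+1}\big]$. The rewards take values in $\bZ$ and are Pareto-like with index $1$.
\end{itemize}
\end{theorem}

The cdf in (ii) is real analytic on $\bR$, so it is not a fractional spline. Hence Theorem~\ref{thm:rigidity}(i) holds for $\bN_0$-valued rewards and fails for $\bZ$-valued rewards. We do not determine the sets $\sD_d^+(\mu)$ for fractional splines with unbounded support.

\subsection{Connection to refinement equations and Cobham's theorem}\label{sec:refinement}

For finitely supported rewards, the solutions of \eqref{eq:bellman} are the graph-directed self-similar measures on the line with common ratio $\gamma$. Theorem~\ref{thm:main} therefore lists all ratios with which such a measure can be generated, without any separation condition.

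Dropping the positivity of the coefficients leads to the refinement equations of wavelet theory. For real $\beta>1$, call $f$ \emph{$\beta$-refinable} if it is a component of a vector $(f_1,\dots,f_d)$ of compactly supported integrable functions with
\begin{equation}\label{eq:refinement}
f_i(x)=\sum_{j=1}^d\sum_rc_{ij}(r)f_j(\beta x-r)\quad\text{almost everywhere},\qquad i\in[d].
\end{equation}
Here $r$ runs through a finite subset of $\bR$ and $c_{ij}(r)\in\bC$.

\begin{corollary}\label{cor:refinable}
If $f$ is $\beta$-refinable and $\beta'$-refinable and $\log\beta/\log\beta'$ is irrational, then $f$ agrees almost everywhere with a piecewise polynomial function with finitely many pieces.
\end{corollary}

Statements of this type go back to Cobham \cite{cobham}: a subset of $\bN$ recognized by finite automata in two multiplicatively independent bases is ultimately periodic. There are versions for self-similar sets under the open set condition \cite{fengwang}, for graph-directed sets in integer bases \cite{clr}, and for power series satisfying two Mahler equations \cite{ab,ss}. The Mahler equations of \cite{ab,ss} correspond to integer $\beta$ and integer translations, whereas Corollary~\ref{cor:refinable} has no arithmetic hypothesis besides the independence of $\beta$ and $\beta'$. From Sch\"afke and Singer \cite{ss} we borrow the idea of passing to a finite-dimensional space spanned by the dilates under both factors.

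Theorem~\ref{thm:perron}, on the other hand, depends on positivity. The number $\beta=3-\sqrt2$ is not a weak Perron number. Yet $\beta^2=6\beta-7$ shows that the indicator functions of $[0,1)$ and $[0,\beta)$ satisfy \eqref{eq:refinement} with signed coefficients.

\begin{proof}[Proof of Corollary~\ref{cor:refinable}]
The functions $F_i(x)=\int_{-\infty}^xf_i$ satisfy equations of the form \eqref{eq:cdf} with $\gamma=1/\beta$ and complex $\rho_{ij}$, and likewise for $\beta'$. The bound \eqref{eq:rank} below holds for complex coefficients. So Propositions~\ref{prop:rigidity} and~\ref{prop:polynomial} show that $\int_{-\infty}^xf$ is piecewise polynomial with finitely many pieces.
\end{proof}

\section{Proofs}\label{sec:proofs}

Let $\bK$ be the set of functions $a:\bR\to\bC$ for which $\supp a=\{r~|~a(r)\neq0\}$ is left-finite, and let $\delta_r\in\bK$ be the indicator function of $\{r\}$. Under convolution $\bK$ is a commutative ring with unit $\delta_0$, and $\min\supp(a*b)=\min\supp a+\min\supp b$ for $a,b\neq0$. It is in fact a field, the Levi-Civita field with real exponents. Indeed, every non-zero element has the form $c\,\delta_r*(\delta_0-a)$ with $c\in\bC\setminus\{0\}$ and $\supp a\subset(0,\infty)$, and $\sum_{n\geq0}a^{*n}\in\bK$ is inverse to $\delta_0-a$.

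Let $\cF$ be the set of locally bounded right-continuous functions $u:\bR\to\bC$ that vanish on some left half-line. It is a vector space over $\bK$ under
\[
(a*u)(x)=\sum_ra(r)u(x-r),
\]
where on each left half-line only finitely many terms are non-zero. For $c>0$ put $(\sigma_cu)(x)=u(cx)$ and $(\sigma_ca)(r)=a(cr)$. Then $\sigma_c$ is an automorphism of $\bK$ and $\sigma_c(a*u)=\sigma_ca*\sigma_cu$. So $\sigma_c$ maps each $\bK$-subspace of $\cF$ onto a $\bK$-subspace of the same dimension. For $u\in\cF$ and $\gamma\in(0,1)$ define
\[
W_\gamma(u)=\operatorname{span}_{\bK}\{\sigma_{\gamma^n}u~|~n\in\bZ\},\qquad\rk_\gamma(u)=\dim_{\bK}W_\gamma(u).
\]
Suppose $F_1,\dots,F_d\in\cF$ satisfy \eqref{eq:cdf} with some $\rho_{ij}\in\bK$, and let $W$ be their span over $\bK$. The equations say that $F_i=\sum_j\rho_{ij}*\sigma_{1/\gamma}F_j$, so $W\subseteq\sigma_{1/\gamma}W$. The two spaces have the same finite dimension and are therefore equal. Hence
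\begin{equation}\label{eq:rank}
\rk_\gamma(F_i)\leq d,\qquad i\in[d].
\end{equation}
This applies to the solution of any system with left-finite rewards. The rewards are then bounded from below, hence so are the returns, and $F_i\in\cF$.

\subsection{Rigidity: Proof of Theorem~\ref{thm:rigidity}}

\begin{proposition}\label{prop:rigidity}
Suppose $F\in\cF$ is not a fractional spline and $\rk_{\gamma_0}(F)<\infty$ for some $\gamma_0\in(0,1)$. Then for every $d\in\bN$ there is $Q\in\bN$ with the following property: if $\gamma=\gamma_0^{\theta}$ with $\theta>0$ and $\rk_\gamma(F)\leq d$, then $q\theta\in\bN$ for some $q\in\{1,\dots,Q\}$.
\end{proposition}

\begin{proof}
Analytic means real analytic. Call a function $u$ \emph{tame at $\xi$} if there is $h_\xi\in\cH$ such that $u(x)-h_\xi(x-\xi)$ is analytic near $\xi$. The functions tame at $\xi$ form a complex vector space. If $u$ is tame at $\xi$, then $\delta_r*u$ is tame at $\xi+r$ and $\sigma_cu$ is tame at $\xi/c$. Also, $u$ is then analytic in a punctured neighborhood of $\xi$, so the set of points at which $u$ is tame is open.

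Suppose $u\in\cF$ is tame at every point of $(-\infty,x_0)$, where $x_0\leq\infty$, and let $\Sigma$ be the set of points of this interval at which $u$ is not analytic. Then $\Sigma\cap(-\infty,x]$ is finite for each $x<x_0$, and
\begin{equation}\label{eq:tame}
u(x)=\sum_{\xi\in\Sigma}h_\xi(x-\xi),\qquad x<x_0,
\end{equation}
because the difference of the two sides is analytic and vanishes on a left half-line. Taking $x_0=\infty$ shows that $F$ is not tame everywhere. So there is a smallest point at which $F$ is not tame.

\emph{Step 1: Relations over $\bK$ give relations over $\bC$.} Let $u_0,\dots,u_m\in\cF$ be linearly dependent over $\bK$, say $\sum_ka_k*u_k=0$ with not all $a_k$ zero. After convolving with a suitable $\delta_r$ we have $\min\bigcup_k\supp a_k=0$. The numbers $c_k=a_k(0)$ are then not all zero, and
\begin{equation}\label{eq:leading}
\sum_{k=0}^mc_ku_k(x)=-\sum_{k=0}^m\sum_{r>0}a_k(r)u_k(x-r).
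\end{equation}
For $x<1$ only finitely many $r$ contribute. Hence, if all $u_k$ are tame on $(-\infty,0)$, then $\sum_kc_ku_k$ is tame at $0$.

\emph{Step 2: An eigenfunction.} Let $U_0$ be the complex vector space of all elements of $W_{\gamma_0}(F)$ that are tame on $(-\infty,0)$. Let $U_1\subseteq U_0$ consist of those that are also tame at $0$. A translate of $F$ lies in $U_0\setminus U_1$, and Step~1 gives $\dim_{\bC}U_0/U_1\leq\rk_{\gamma_0}(F)<\infty$. The map $\sigma_{\gamma_0}$ is a $\bC$-linear bijection of $U_0$ and of $U_1$. So it has an eigenvector in $U_0/U_1$ with a non-zero eigenvalue $e^{\kappa}$, $\kappa\in\bC$. That is, there is $u\in U_0\setminus U_1$ such that
\begin{equation}\label{eq:eigen}
u(\gamma_0x)-e^{\kappa}u(x)\quad\text{is tame at }0.
\end{equation}
We fix $u$ and $\kappa$, and we let $\Sigma$ and $h_\xi$ be as in \eqref{eq:tame} with $x_0=0$. None of these depends on $\gamma$.

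\emph{Step 3: The second discount factor.} Put $m=d\cdot\rk_{\gamma_0}(F)$ and let $\gamma=\gamma_0^\theta$ satisfy $\rk_\gamma(F)\leq d$. Choose a basis of $W_{\gamma_0}(F)$ of the form $(\sigma_cF)_{c\in B}$. The space $\sum_{c\in B}\sigma_cW_\gamma(F)$ contains $u$, is invariant under $\sigma_\gamma$ and has dimension at most $m$ over $\bK$. So Step~1 applies to the functions
\[
u_k(x)=u(\gamma^kx),\qquad k=0,\dots,m.
\]
From now on \eqref{eq:leading} refers to these functions. In particular, $\sum_kc_ku_k$ is tame at $0$. We distinguish two cases.

\emph{Step 4: The case of infinite $\Sigma$.} The set $S=\{y\in\bR~|-\gamma_0^y\in\Sigma\}$ is locally finite and unbounded from above. The function in \eqref{eq:eigen} is analytic in a punctured neighborhood of $0$. So for large $y$ we have $y\in S$ if and only if $y+1\in S$. Hence there is a finite non-empty set $\bar S\subset\bR/\bZ$, not depending on $\gamma$, such that a large $y$ lies in $S$ if and only if its class lies in $\bar S$.

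Let $k_0$ be minimal with $c_{k_0}\neq0$. Take a large $y\in S$ and put $x=-\gamma_0^{y-k_0\theta}$. Then $\sum_kc_ku_k$ is analytic at $x$, but $u_{k_0}$ is not. So some $u_k$ with $k>k_0$ is not analytic at $x$, which means that $y+(k-k_0)\theta\in S$. Thus every element of $\bar S$ is carried into $\bar S$ by adding one of $\theta,2\theta,\dots,m\theta$. Iterating, we find a cycle of at most $|\bar S|$ such steps. Therefore $q\theta\in\bN$ for some $1\leq q\leq m|\bar S|$, and we take $Q=m|\bar S|$.

\emph{Step 5: The case of finite $\Sigma$.} Put $v(x)=u(x)-\sum_{\xi\in\Sigma}h_\xi(x-\xi)$. Then $v\in\cF$ vanishes on $(-\infty,0)$ and $u-v$ is analytic at $0$. So $v$ is not tame at $0$, while $v(\gamma_0x)-e^\kappa v(x)$ is. By the identity theorem, a function that vanishes on $(-\infty,0)$ is tame at $0$ if and only if it agrees near $0$ with an element of $\cH$.

We substitute $x=\gamma_0^y$. The linear combinations of the functions $x^\alpha(\log x)^k$ then become the \emph{exponential polynomials}, that is the finite sums $\sum_\lambda P_\lambda(y)e^{\lambda y}$ with polynomials $P_\lambda$. The $\lambda\in\bC$ with $P_\lambda\neq0$ are uniquely determined and are called the exponents. With $f(y)=v(\gamma_0^y)$, the function $f(y+1)-e^\kappa f(y)$ agrees with an exponential polynomial for large $y$. For every $\lambda$ the map $P(y)\mapsto e^\lambda P(y+1)-e^\kappa P(y)$ is surjective on polynomials. Hence there is an exponential polynomial $g$ such that
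\begin{equation}\label{eq:periodic}
f(y)=g(y)+e^{\kappa y}p(y)\quad\text{for large }y,
\end{equation}
where $p$ is $1$-periodic, bounded and left-continuous.

Infinitely many of the Fourier coefficients $\hat p(n)=\int_0^1p(y)e^{-2\pi\ii ny}dy$ are non-zero. Otherwise $p$ would equal a trigonometric polynomial almost everywhere, and by left-continuity everywhere. Then $f$ would be an exponential polynomial for large $y$, and the right-continuous function $v$ would be tame at $0$.

Let $\Theta$ be the finite set of exponents of $g$ and of the functions $h_\xi(\gamma_0^y)$, $\xi\in\Sigma$. Choose integers $n_0<\dots<n_m$ with
\[
\hat p(n_l)\neq0\quad\text{and}\quad\kappa+2\pi\ii n_l\notin\Theta,\qquad l=0,\dots,m.
\]
This choice does not depend on $\gamma$.

Now consider \eqref{eq:leading}. Each function on its right-hand side has the form $u(\xi+\gamma^kx)$ with $\xi<0$. Near $x=0$ it is analytic if $\xi\notin\Sigma$, and it differs from $h_\xi(\gamma^kx)$ by an analytic function if $\xi\in\Sigma$. So near $0$ the function $\sum_kc_kv(\gamma^kx)$ is a linear combination of the $h_\xi(\gamma^kx)$ plus an analytic function. The analytic function vanishes for small $x<0$, hence near $0$. Consequently $\sum_kc_kf(y+k\theta)$ is, for large $y$, an exponential polynomial with exponents in $\Theta$. By \eqref{eq:periodic}, the $1$-periodic function
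\[
\tilde p(y)=\sum_{k=0}^mc_ke^{\kappa k\theta}p(y+k\theta)
\]
agrees for large $y$ with an exponential polynomial whose exponents lie in $\Theta-\kappa$. This exponential polynomial is itself $1$-periodic, so it is a linear combination of functions $e^{2\pi\ii ny}$ with $\kappa+2\pi\ii n\in\Theta$. In particular, the Fourier coefficients of $\tilde p$ at $n_0,\dots,n_m$ vanish. They equal
\[
\hat p(n_l)\sum_{k=0}^mc_kz_l^k,\qquad\text{where }z_l=e^{(\kappa+2\pi\ii n_l)\theta}.
\]
So $z_0,\dots,z_m$ are zeros of a non-zero polynomial of degree at most $m$, and two of them coincide. This means that $(n_l-n_{l'})\theta\in\bN$ for some $l>l'$, and we take $Q=n_m-n_0$.
\end{proof}

\begin{proposition}\label{prop:polynomial}
A fractional spline that is constant on a right half-line is piecewise polynomial with finitely many pieces.
\end{proposition}

\begin{proof}
Write $F$ as in \eqref{eq:fractional} with all $h_\xi\neq0$. A non-zero element of $\cH$ is not analytic at $0$, so $F$ is not analytic at any point of $A$. Hence $A$ is bounded from above and therefore finite.

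Suppose some $h_\xi$ is not a polynomial on $(0,\infty)$, and let $\xi_0$ be the largest such $\xi$. Then $\sum_{\xi\leq\xi_0}h_\xi(x-\xi)$ agrees with a polynomial for large $x$, and by analyticity for all $x>\xi_0$. The terms with $\xi<\xi_0$ are analytic at $\xi_0$. So $h_{\xi_0}(x)=\sum_{n\geq0}c_nx^n$ is a convergent power series for small $x>0$.

The operator $(x\frac{d}{dx}-\alpha)^{k+1}$ annihilates $x^\alpha(\log x)^k$. Hence there is a non-zero polynomial $P$ with $P(x\frac d{dx})h_{\xi_0}=0$ on $(0,\infty)$. This gives $P(n)c_n=0$ for all $n$, so only finitely many $c_n$ are non-zero. Then $h_{\xi_0}$ is a polynomial on $(0,\infty)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}]
(i). We may assume that $\sD_d^+(\mu)$ contains some $\gamma_0$. Then $F\in\cF$, and \eqref{eq:rank} gives $\rk_\gamma(F)\leq d$ for all $\gamma\in\sD_d^+(\mu)$. With $Q$ from Proposition~\ref{prop:rigidity}, take $\gamma_d=\gamma_0^{1/Q!}$.

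(ii). This is Proposition~\ref{prop:polynomial}.
\end{proof}

\subsection{Spline distributions: Proofs of Theorems~\ref{thm:perron} and~\ref{thm:main}}

The following proposition concerns linear relations between translates of finitely many arbitrary functions. It says that the terms starting at a point $r$ must cancel each other to the right of $r$, at least for a short distance, unless another term starts at one of finitely many distances to the left of $r$. These distances do not depend on the relation.

\begin{proposition}\label{prop:relations}
Let $f_1,\dots,f_N\in\cF$ vanish on $(-\infty,0)$. There is a finite non-empty set $\Delta\subset(0,\infty)$ with the following property. Suppose $a_1,\dots,a_N\in\bK$ have finite support and $\sum_la_l*f_l=0$. If $r\in\bR$ satisfies $a_l(r-s)=0$ for all $l$ and all $s\in\Delta$, then
\[
\sum_{l=1}^Na_l(r)f_l(x)=0\qquad\text{for all }x<\min\Delta.
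\]
\end{proposition}

\begin{proof}
Let $\bK_0\subset\bK$ be the subfield of quotients of finitely supported elements. Let $\cO$ be the ring of all $a\in\bK_0$ with $\supp a\subset[0,\infty)$. Choose a minimal subfamily $g_1,\dots,g_M$ of $f_1,\dots,f_N$ that generates the same $\cO$-module.

The $g_k$ are linearly independent over $\bK_0$. Otherwise, divide a non-trivial relation by a non-zero coefficient whose support has the smallest minimum. All coefficients then lie in $\cO$ and one of them is $\delta_0$, which contradicts minimality.

Write each $f_l$ as a combination of the $g_k$ with coefficients in $\cO$. Let $b$ be a finitely supported common denominator of these coefficients, normalized so that $\min\supp b=0$ and $b(0)=1$. We obtain
\begin{equation}\label{eq:basis}
b*f_l=\sum_{k=1}^Mb_{lk}*g_k,\qquad l=1,\dots,N,
\end{equation}
where $b$ and all $b_{lk}$ have finite support in $[0,\infty)$. Let $\Delta\subset(0,\infty)$ be a finite non-empty set such that $\{0\}\cup\Delta$ contains all these supports. Since $f_l$ and $g_k$ vanish on $(-\infty,0)$, equation \eqref{eq:basis} gives
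\begin{equation}\label{eq:germ}
f_l(x)=\sum_{k=1}^Mb_{lk}(0)g_k(x),\qquad x<\min\Delta.
\end{equation}

Now let $a_l$ and $r$ be as in the statement. Convolve the relation with $b$. By \eqref{eq:basis} and the independence of the $g_k$, we get $\sum_la_l*b_{lk}=0$ for every $k$. Evaluating at $r$ gives $\sum_la_l(r)b_{lk}(0)=0$ for every $k$, and the claim follows from \eqref{eq:germ}.
\end{proof}

We also need two classical results.
\begin{itemize}
\item \emph{Lind's theorem} \cite{lind}, see also \cite[Section~11.1]{lindmarcus}: every weak Perron number is the spectral radius of an irreducible matrix with entries in $\bN_0$.
\item \emph{P\'olya's theorem} \cite[Section~2.24]{hlp}, in one variable: if a real polynomial $p$ is positive on $(0,\infty)$, then $(1+z)^Np(z)$ has non-negative coefficients for all large $N$.
\end{itemize}

For fixed $\gamma$, the class of laws $\mu$ with $\gamma\in\sD(\mu)$ has three elementary properties. It contains the Dirac measures. It is closed under the maps $x\mapsto cx+c'$: replace each $R_i$ by $cR_i+(1-\gamma)c'$. Finally, it is closed under finite mixtures: take the disjoint union of the systems and add a state whose pair $(R,J)$ has the corresponding mixed law.

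\begin{proof}[Proof of Theorem~\ref{thm:perron}]
Put $\beta=1/\gamma$. The implication (ii)$\Longrightarrow$(i) is trivial.

(i)$\Longrightarrow$(iii). Let $\mu=\eta_1$ for a system with finitely supported rewards. All $\eta_j$ have bounded support. Let $\eta_j^c$ be the non-atomic part of $\eta_j$. The decomposition into atomic and non-atomic parts commutes with invertible affine maps and with mixtures. So the distribution functions of the measures $\eta_j^c$ satisfy \eqref{eq:cdf} as well.

Let $\cJ=\{j~|~\eta_j^c\neq0\}$, which contains $1$. For $j\in\cJ$ let $[x_j,x_j+L_j]$ be the convex hull of the support of $\eta_j^c$, so that $L_j>0$, and put
\[
f_j(x)=\eta_j^c\big((-\infty,x_j+x]\big).
\]
Then $f_j=0$ on $(-\infty,0]$ and $f_j>0$ on $(0,\infty)$. Since $f_1$ is continuous and piecewise polynomial, there are $m\in\bN$ and a finite set $A$ such that $f_1$ is a linear combination of the functions $t_k(x-\xi)$, where $t_k(x)=x_+^k$, $1\leq k\leq m$ and $\xi\in A$. Let $\Delta$ be the set given by Proposition~\ref{prop:relations} for the family consisting of all $f_j$, $j\in\cJ$, and $t_1,\dots,t_m$.

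Fix $n\in\bN$. Iterating \eqref{eq:cdf} $n$ times gives the first equality in
\begin{equation}\label{eq:iterated}
\sum_{j\in\cJ}a_j*f_j=\sigma_{\gamma^n}f_1=\sum_{k=1}^mb_k*t_k,
\end{equation}
with finitely supported $a_j\geq0$. The second equality holds with suitable $b_k$ supported in $\beta^nA$. Put $Z=\bigcup_j\supp a_j$.

If $r\in Z\setminus\beta^nA$, then all $b_k(r)$ vanish, and $\sum_ja_j(r)f_j$ is strictly positive on $(0,\infty)$. By Proposition~\ref{prop:relations} there is $s\in\Delta$ with $r-s\in Z\cup\beta^nA$. Since $Z$ is finite, repeating this step must lead to a point of $\beta^nA$. So every $r\in Z$ has the form
\[
r=\beta^n\xi+s_1+\dots+s_l,\qquad\xi\in A,\quad l\geq0,\quad s_1,\dots,s_l\in\Delta.
\]
The first equality in \eqref{eq:iterated} is an equality between distribution functions of positive measures. Comparing the right end points of their supports gives $\beta^nL_1=r+L_j$ for some $r\in Z$ and $j\in\cJ$. Hence
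\[
\beta^n(L_1-\xi)=L_j+s_1+\dots+s_l>0.
\]

Since $A$ is finite, the same $\xi$ occurs for all $n$ in an infinite set $I\subseteq\bN$. Dividing by $L_1-\xi$, we find a finite set $E\subset(0,\infty)$ such that every $\beta^n$, $n\in I$, is a sum of elements of $E$, with repetitions allowed. The additive group generated by these powers lies in a finitely generated abelian group, so it is finitely generated. Thus some $\beta^n$ is an integer combination of smaller powers, and $\beta$ is an algebraic integer.

Let $\beta'$ be a conjugate of $\beta$. Extend the embedding $\bQ(\beta)\to\bC$ with $\beta\mapsto\beta'$ to a $\bQ$-linear map $\tau$ on the $\bQ$-span of $\bQ(\beta)\cup E$. With $C=\max_{s\in E}|\tau(s)|/s$ we get
\[
|\beta'|^n=|\tau(\beta^n)|\leq C\beta^n,\qquad n\in I.
\]
Therefore $|\beta'|\leq\beta$.

(iii)$\Longrightarrow$(ii). By Lind's theorem and the Perron--Frobenius theorem there are a square matrix $(M_{ij})$ over $\bN_0$ and numbers $\ell_i>0$ with $\ell_i=\sum_jM_{ij}\gamma\ell_j$. Cut $[0,\ell_i]$ into consecutive intervals, using $M_{ij}$ intervals of length $\gamma\ell_j$ for each $j$.

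Fix $n\in\bN_0$. For $0\leq k\leq n$ let $G_{(i,k)}$ have density proportional to $x^k(\ell_i-x)^{n-k}$ on $[0,\ell_i]$. On a piece $[r,r+\gamma\ell_j]$ of this interval, both $x$ and $\ell_i-x$ are non-negative linear combinations of $x-r$ and $r+\gamma\ell_j-x$. So on this piece the density of $G_{(i,k)}$ is a non-negative combination of the densities of $r+\gamma G_{(j,l)}$, $0\leq l\leq n$. (This is de Casteljau's subdivision of Bernstein polynomials.) Hence $\cL(G_{(i,k)})$ is a finite mixture of laws $\cL(r+\gamma G_{(j,l)})$. The mixture weights define a system with finitely supported rewards that generates all $\cL(G_{(i,k)})$. By affine invariance, $\gamma\in\sD(\nu)$ for every law $\nu$ with density proportional to
\begin{equation}\label{eq:bernstein}
(x-x')^k(x''-x)^{n-k}\quad\text{on an interval }[x',x''].
\end{equation}

Now let $\mu$ be any spline distribution. Cut at the knots and at the zeros of the non-zero polynomial pieces of its density. This writes $\mu$ as a finite mixture of Dirac measures and of laws that live on an interval $(x',x'')$ and have a strictly positive polynomial density $P$ there. Let $n$ be the degree of $P$ and put $z=(x-x')/(x''-x)$. Then $P(x)=(x''-x)^np(z)$ with a polynomial $p$ of degree at most $n$ that is positive on $(0,\infty)$, and
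\[
(x''-x')^NP(x)=(x''-x)^{n+N}(1+z)^Np(z).
\]
For large $N$, P\'olya's theorem shows that this is a non-negative combination of functions \eqref{eq:bernstein} of degree $n+N$. Closure under finite mixtures gives $\gamma\in\sD(\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) holds because $\mu$ is a finite mixture of Dirac measures. Part (ii) and the last sentence of the theorem follow from Theorem~\ref{thm:perron}.

In case (iii), $\mu$ has bounded support and is not a spline distribution. By Theorem~\ref{thm:rigidity}(ii) its cdf is not a fractional spline. Any two elements of $\sD(\mu)$ lie in a common set $\sD_d^+(\mu)$, so by Theorem~\ref{thm:rigidity}(i) each is a rational power of the other.

It remains to show that $\sD(\mu)$ is closed under taking $k$-th powers and $k$-th roots. Iterating \eqref{eq:bellman} $k$ times gives a system with discount factor $\gamma^k$, finitely supported rewards and the same solution. For the discount factor $\gamma^{1/k}$ use the states $(i,l)$ with $i\in[d]$ and $0\leq l<k$. From $(i,0)$ move to $(J_i,k-1)$ with reward $R_i$. From $(i,l)$ with $l\geq1$ move to $(i,l-1)$ with reward $0$. The laws of $\gamma^{l/k}G_i$ solve this system.
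\end{proof}

\subsection{Regularly varying rewards: Proof of Theorem~\ref{thm:heavy}}

Part (i) starts from the fractional B-splines of \cite{unserblu}. Their refinement equations have signed coefficients, and we make these non-negative by adding a heavy-tailed factor. Part (ii) uses the classical periodic extension of a compactly supported characteristic function, see \cite[Chapter~XV]{feller}. Band-limited functions play a similar role for refinement equations in \cite{strangzhou}.

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
(i). Let $b\in\{2,6\}$. With principal branches, the function
\[
q(z)=\frac{(1-z^b)^{3/2}}{b^{3/2}(1-z)^{3/2}}\exp\Big(\sqrt{1-z}-\sqrt{1-z^b}\Big)
\]
is holomorphic on $\{z\in\bC~|~z^b\notin[1,\infty)\}$. It has real Taylor coefficients $q_n$ at $0$. Near $z=1$ it satisfies $q(z)=1-(\sqrt b-1)\sqrt{1-z}+O(|1-z|)$. Near every other $b$-th root of unity $\zeta$ it is $O(|z-\zeta|^{3/2})$. Singularity analysis \cite[Theorems~VI.3 and~VI.5]{fs} transfers these expansions term by term to the coefficients, an error $O(|z-\zeta|)$ contributing $O(n^{-2})$. Hence
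\begin{equation}\label{eq:qn}
q_n\sim\frac{\sqrt b-1}{2\sqrt\pi}\,n^{-3/2}\qquad\text{as }n\to\infty.
\end{equation}
In particular $q_n>0$ for large $n$, $C=\sum_n|q_n|$ is finite, and $\sum_nq_n=1$.

We claim that $p_M(z)=\sum_{n\leq M}q_nz^n$ is positive on $[0,\infty)$ for large $M$. On $[0,1]$ the $p_M$ converge uniformly to a positive continuous function. So there are $M_0$ and $\varepsilon>0$ such that $p_{M_0}>0$ on $[0,1+\varepsilon]$ and $q_n>0$ for all $n>M_0$. For $M>M_0$ we then have $p_M>0$ on $[0,1+\varepsilon]$. For $z\geq1+\varepsilon$ we have
\[
p_M(z)\geq z^{M_0}\big(q_M(1+\varepsilon)^{M-M_0}-C\big),
\]
which is positive for large $M$ by \eqref{eq:qn}. This proves the claim.

Fix such an $M$. Since $q-p_M$ has non-negative coefficients, P\'olya's theorem shows that $(1+z)^Nq(z)$ has non-negative coefficients for all large $N$. Let $N$ be large enough for both values of $b$, and put
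\[
\alpha=N+\tfrac32,\qquad h(z)=(1-z)^\alpha e^{-\sqrt{1-z}}=\sum_{n\geq0}h_nz^n.
\]
Since $b$ is even, $1+z+\dots+z^{b-1}=(1+z)(1+z^2+\dots+z^{b-2})$. Therefore
\[
\Big(\frac{1+z+\dots+z^{b-1}}b\Big)^Nq(z)=b^{-\alpha}\frac{h(z^b)}{h(z)}
\]
is the generating function of an $\bN_0$-valued random variable $Y$, and $\bP[Y=n]\sim q_n$. The reward $R=Y/b$ is Pareto-like with index $1/2$, so it has a finite logarithmic moment. For $\gamma=1/b$ the return $G$ thus exists, and for $s>0$
\[
\bE[e^{-sG}]=\prod_{t=1}^\infty b^{-\alpha}\frac{h(e^{-s/b^{t-1}})}{h(e^{-s/b^t})}=\lim_{t\to\infty}\frac{h(e^{-s})}{b^{t\alpha}h(e^{-s/b^t})}=s^{-\alpha}h(e^{-s}).
\]
This does not depend on $b$. Inverting the Laplace transform, $G$ has cdf $\sum_nh_n(x-n)_+^\alpha/\Gamma(\alpha+1)$, where $h_0=e^{-1}$.

(ii). The function $\varphi(t)=(1-|t|)_+^k$ is a characteristic function, being a power of $(1-|t|)_+$. Let $\frac15\leq\gamma\leq\frac{k-1}{k+1}$ and put $w(t)=(1-t)/(1-\gamma t)$. Define $\psi_0(t)=w(|t|)^k$ for $|t|\leq1$ and $\psi_0(t)=0$ otherwise. For $0<t<1$,
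\[
\psi_0''(t)=\frac{k(1-\gamma)w(t)^{k-2}}{(1-\gamma t)^4}\Big((k-1)(1-\gamma)-2\gamma(1-t)\Big)\geq0.
\]
So $\psi_0$ is even, continuous, convex on $[0,\infty)$ and compactly supported, and $\psi_0(0)=1$. By P\'olya's criterion \cite[Chapter~XV]{feller} such a function is a characteristic function. Hence
\[
p_n=\frac1\pi\int_0^1\psi_0(t)\cos(nt)\,dt\geq0,\qquad n\in\bZ.
\]
Two integrations by parts give $p_n\sim k(1-\gamma)/(\pi n^2)$ as $|n|\to\infty$.

The $p_n$ are the Fourier coefficients of the continuous $2\pi$-periodic function $\psi$ that agrees with $\psi_0$ on $[-\pi,\pi]$. So $\sum_np_n=\psi(0)=1$, and $\psi$ is the characteristic function of a $\bZ$-valued reward $R$ that is Pareto-like with index $1$. Finally,
\[
\varphi(t)=\psi(t)\varphi(\gamma t),\qquad t\in\bR.
\]
For $|t|\leq1$ this is the definition of $\psi_0$. For $1<|t|\leq5$ both $\varphi(t)$ and $\psi(t)$ vanish, because $5<2\pi-1$. For $|t|>5$ both $\varphi(t)$ and $\varphi(\gamma t)$ vanish. Thus the law with characteristic function $\varphi$ solves $G\ed R+\gamma G$.
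\end{proof}

\end{document}
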